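# A SHORT PROOF AND A CORRECTION OF THE ZHOU–SUN OPTIMALITY CONDITIONS FOR NONSMOOTH MULTIOBJECTIVE PROGRAMMING

Claude

*Autonomous unpublished manuscript*

Optimality conditions with positive objective multipliers and no constraint qualification are proved for multiobjective programs with locally Lipschitz pseudoconvex data. They are necessary for efficiency, and sufficient when the data are regular. The multipliers come from one directional estimate and the separation of two convex sets. The result corrects a theorem of Zhou and Sun, whose necessary condition is false as printed, even for convex quadratic data, because one index set is too small.

## 1. INTRODUCTION

We study the multiobjective program

$$
\text{(MP)}\qquad
\begin{aligned}
\min\quad & \big(f_1(x),\dots,f_q(x)\big)\\
\text{such that}\quad & g_j(x)\le 0,\ j=1,\dots,m,\qquad x\in X,
\end{aligned}
$$

where all functions are locally Lipschitz and pseudoconvex on a convex set $X\subseteq R^n$. The point $x^*$ under study is interior to $X$. This covers the setting of [10], where the feasible set is defined with $X=R^n$.

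Ben-Israel, Ben-Tal and Zlobec [1] characterised optimality in convex programming without a constraint qualification. Their conditions use the directions along which certain constraints stay constant, namely those that vanish on the whole feasible set. Zlobec [12] characterised convex Pareto minima by taking each criterion in turn as the objective. Multiobjective duality without a constraint qualification was developed by Egudo, Weir and Mond [3], and for nonsmooth data by Nobakhtian [6].

The closest work is that of Zhou and Sun [10]. Their main result, Theorem 3.3, describes efficiency in (MP) by a multiplier rule in which every objective has positive weight. Its proof imports a single-objective rule for regular pseudoconvex functions from Zhou, Zhang and Wang [11], together with a convexity result for sets defined by equations.

That theorem cannot be proved exactly as printed. Example 4.1 refutes its necessary condition. Example 4.2 shows that its converse fails without regularity of the individual functions, a hypothesis used in the proof but omitted from the statement.

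The aim of this paper is a short, self-contained proof of the corrected result, Theorem 3.2. In the necessary condition we change only the index set, replacing it with the one that the argument in [10] requires. The printed assertion is recovered whenever the two sets agree. For regular data we obtain the printed converse, and we drop its two hypotheses on weighted sums. Theorem 4.3 shows that the printed necessary condition holds at properly efficient points, and at all weakly efficient points if zero weights are allowed.

The simplification lies in how the multipliers are found. We tilt a direction towards one fixed feasible point until it becomes a feasible direction. The resulting inequality says that a support function is nonnegative, and separation gives the multipliers. The proof of Theorem 3.2 needs no earlier multiplier rule and no subdifferential calculus. It also needs no convexity result for cones of constancy, and no formula for the polar of a descent cone or of an intersection of cones.

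Moving towards a Slater point is a classical device, used quantitatively in Robinson's error bound [8]. Here it is applied to Clarke derivatives. The passage from one objective to several follows [12, 3, 10].

## 2. PRELIMINARY CONCEPTS AND RESULTS

Let $Q$ and $J$ index the objectives and the constraints, regarded as disjoint sets of labels. Let $S$ be the feasible set, fix $x^*\in S\cap\operatorname{int}X$, and write

$$h_i=f_i-f_i(x^*)\quad(i\in Q),\qquad h_j=g_j\quad(j\in J).$$

The point $x^*$ is

- *efficient* if no $x\in S$ has $h_i(x)\le0$ for all $i\in Q$ with at least one inequality strict;
- *weakly efficient* if no $x\in S$ has $h_i(x)<0$ for all $i\in Q$;
- *properly efficient* [4] if there is $B>0$ such that, whenever $x\in S$, $i\in Q$ and $h_i(x)<0$, some $l\in Q$ satisfies $-h_i(x)\le Bh_l(x)$.

The index sets of [10] are

$$
\begin{aligned}
J^=&=\{j\in J\mid g_j=0\text{ on }S\},\qquad J^<(x^*)=\{j\in J\setminus J^=\mid g_j(x^*)=0\},\\
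Q^{r=}(x^*)&=\{i\in Q\setminus\{r\}\mid h_i=0\text{ on }F^r\},\qquad Q^=(x^*)=\bigcup_{r\in Q}Q^{r=}(x^*),
\end{aligned}
$$

where $F^r=\{x\in X\mid h_i(x)\le0,\ i\in Q\setminus\{r\}\}$. We shall instead test objectives and constraints on the same set $S^r=S\cap F^r$:

$$E^r=\{k\in(Q\setminus\{r\})\cup J\mid h_k=0\text{ on }S^r\},\qquad E=\bigcup_{r\in Q}E^r .$$

Clearly $Q^=(x^*)\cup J^=\subseteq E$, with equality if $q=1$ or $m=0$.

The polar of $C\subseteq R^n$ is the closed convex cone $C^*=\{v\mid v^Td\ge0\ \forall d\in C\}$. For an index set $I$, the cone of directions of constancy is

$$D_I^=(x^*)=\{d\mid h_k(x^*+td)=h_k(x^*)\text{ for all }k\in I\text{ and all small }t>0\},$$

with $D^=_\emptyset(x^*)=R^n$. Its polar grows with $I$.

DEFINITION 2.1: ([7, 10]) A function $h$ is *pseudoconvex* on $X$ if, whenever $x,y\in X$ and $h(y)<h(x)$, there is $\beta>0$ such that

$$h\big(x+t(y-x)\big)\le h(x)-\beta t\qquad(0\le t\le1).\tag{2.1}$$

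DEFINITION 2.2: For $h$ Lipschitz near $x$, the Clarke derivative and subdifferential are

$$h^0(x,d)=\limsup_{y\to x,\ t\downarrow0}\frac{h(y+td)-h(y)}t,\qquad \partial h(x)=\{\xi\mid \xi^Td\le h^0(x,d)\ \forall d\}.$$

The function is *regular* at $x$ if, for every $d$, the one-sided derivative $h'(x,d)$ exists and equals $h^0(x,d)$.

The function $h^0(x,\cdot)$ is sublinear and is the support function of the nonempty compact convex set $\partial h(x)$ [2, Propositions 2.1.1 and 2.1.2].

We include proofs of two standard facts. The first goes back to Karamardian [5].

**LEMMA 2.3.** *Let $h$ be continuous and pseudoconvex on $X$. Suppose that $h(a)\le c$ and $h(b)\le c$, and let $x$ lie strictly between $a$ and $b$. Then $h(x)\le c$, and the inequality is strict if $h(a)<c$.*

PROOF: If $h(x)>c$, choose $y$ between $a$ and $x$ with $c<h(y)<h(x)$. Then (2.1), applied from $y$ towards $b$, gives $h(x)<h(y)$, which is impossible.

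Now let $h(a)<c$. If $h(b)<c$, apply the first assertion with a smaller $c$. If $h(b)=c$, apply (2.1) from $b$ towards $a$. ∎

**LEMMA 2.4.** *Let $A,M\subseteq R^n$ be nonempty and convex, with $A$ compact. If $\max_{a\in A}a^Td\ge0$ for every $d\in M$, then $A$ meets $M^*$.*

PROOF: By homogeneity and continuity, the inequality holds on the closed cone generated by $M$, which is $M^{**}$. If $A$ missed $M^*$, strict separation would give $d\in M^{**}$ with $\max_{a\in A}a^Td<0$. ∎

## 3. OPTIMALITY CONDITIONS FOR THE MULTIOBJECTIVE PROGRAMMING PROBLEM

We begin with one objective. The next theorem contains the necessary condition of [11], as stated in [10, Theorem 3.1]. It assumes neither regularity nor pseudoconvexity of the objective.

**THEOREM 3.1.** *Let $h_k$, $k\in L$, be finitely many locally Lipschitz pseudoconvex functions on $X$. Suppose that $x^*\in\operatorname{int}X$ minimises a locally Lipschitz function $\varphi$ on $F=\{x\in X\mid h_k(x)\le0,\ k\in L\}$. Put*

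$$I=\{k\in L\mid h_k=0\text{ on }F\},\qquad N=\{k\in L\setminus I\mid h_k(x^*)=0\}.$$

*Then there are $\alpha_k\ge0$, $k\in N$, such that*

$$0\in\partial\varphi(x^*)+\sum_{k\in N}\alpha_k\partial h_k(x^*)-\big[D_I^=(x^*)\big]^*.$$

PROOF: Translate so that $x^*=0$. Choose $z\in F$ at which as many $h_k$ as possible are negative. Then $h_k(z)<0$ for every $k\notin I$. Otherwise, by Lemma 2.3, the midpoint of $z$ and a point of $F$ where $h_k<0$ would be a better choice. By (2.1) there is therefore $\beta>0$ with

$$h_k(tz)\le-\beta t\qquad(k\in N,\ 0\le t\le1).$$

Put

$$M=\{x\in X\mid h_k(x)\le0,\ k\in I\},\qquad p(d)=\max\big(\{0\}\cup\{h_k^0(0,d)\mid k\in N\}\big).$$

The set $M$ is convex by Lemma 2.3.

Fix $d\in M$ and $s>p(d)/\beta$. We claim that $x_t=t(d+sz)$ belongs to $F$ for small $t>0$. It belongs to $M$, being a convex combination of $0$, $d$ and $z$. For $k\in N$,

$$\limsup_{t\downarrow0}\frac{h_k(x_t)}t\le\limsup_{t\downarrow0}\frac{h_k(tsz+td)-h_k(tsz)}t-s\beta\le p(d)-s\beta<0.$$

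The remaining constraints are negative at $0$, and hence near $0$. This proves the claim.

Since $0$ minimises $\varphi$ on $F$,

$$0\le\varphi^0(0,d+sz)\le\varphi^0(0,d)+s\,\varphi^0(0,z).$$

Set $c=|\varphi^0(0,z)|/\beta$ and let $s\downarrow p(d)/\beta$. We obtain

$$\varphi^0(0,d)+c\,p(d)\ge0\qquad(d\in M).\tag{3.1}$$

The left side is the support function of the compact convex set

$$A=\partial\varphi(0)+c\operatorname{conv}\Big(\{0\}\cup\bigcup_{k\in N}\partial h_k(0)\Big).$$

By Lemma 2.4, some $a\in A$ lies in $M^*$. Every direction in $D_I^=(0)$ has a positive multiple in $M$, so $a\in[D_I^=(0)]^*$. As subdifferentials are convex, $a\in\partial\varphi(0)+\sum_{k\in N}\alpha_k\partial h_k(0)$ for some $\alpha_k\ge0$. ∎

For $I\subseteq Q\cup J$, consider the condition

$$0\in\sum_{i\in Q}\lambda_i\partial f_i(x^*)+\sum_{j\in J^<(x^*)}\mu_j\partial g_j(x^*)-\big[D_I^=(x^*)\big]^*,\qquad \sum_{i\in Q}\lambda_i=1,\quad \mu_j\ge0.\tag{3.2}$$

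Zhou and Sun take $I=Q^=(x^*)\cup J^=$. The corrected theorem takes $I=E$.

**THEOREM 3.2.** *Let all $f_i,g_j$ be locally Lipschitz and pseudoconvex on $X$, and let $x^*\in S\cap\operatorname{int}X$.*

(a) *If $x^*$ is efficient, then (3.2) holds with $I=E$ for some multipliers with all $\lambda_i>0$.*

(b) *Conversely, suppose that the $f_i$, $i\in Q$, and the $g_j$, $j\in J^<(x^*)$, are regular at $x^*$. If (3.2) holds with all $\lambda_i>0$ and some $I\subseteq E$, then $x^*$ is efficient. This applies in particular to $I=Q^=(x^*)\cup J^=$.*

PROOF: (a) For each $r\in Q$, efficiency implies that $x^*$ minimises $f_r$ on $S^r$. Apply Theorem 3.1 with $L=(Q\setminus\{r\})\cup J$. Since $J^=\subseteq E^r\subseteq E$, there are $\alpha_k^r\ge0$ with

$$0\in\partial f_r(x^*)+\sum_{k\in Q\cup J^<(x^*)}\alpha_k^r\partial h_k(x^*)-\big[D_E^=(x^*)\big]^*.$$

Add these inclusions over $r$, using the convexity of the subdifferentials and of the polar cone. Each $\partial f_i(x^*)$ receives a coefficient of at least $1$. Dividing by the sum of these coefficients gives (3.2).

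(b) Suppose that $u\in S$ has $h_i(u)\le0$ for all $i\in Q$, and $h_l(u)<0$ for some $l\in Q$. By Lemma 2.3, the segment from $x^*$ to $u$ lies in every $S^r$. Hence $d=u-x^*$ belongs to $D_E^=(x^*)\subseteq D_I^=(x^*)$.

For $k\in Q\cup J^<(x^*)$ we have $h_k\le0=h_k(x^*)$ on this segment, so regularity gives

$$\xi^Td\le h_k'(x^*,d)\le0\qquad\big(\xi\in\partial h_k(x^*)\big).$$

By (2.1), the last inequality is strict for $k=l$. As $\lambda_l>0$, every vector in $\sum\lambda_i\partial f_i(x^*)+\sum\mu_j\partial g_j(x^*)$ has negative inner product with $d$. No such vector lies in $[D_I^=(x^*)]^*$, contrary to (3.2). ∎

## 4. THE CONDITIONS WITH THE ORIGINAL INDEX SET

This section explains why the printed statement must change, and gives two versions that keep its index set. Nothing here is used in the proof of Theorem 3.2.

The necessary condition in [10, Theorem 3.3] is Theorem 3.2(a) with $Q^=(x^*)\cup J^=$ in place of $E$. It is false.

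EXAMPLE 4.1: On $X=R^3$, take the convex functions

$$f_1(x)=x_1+x_3^2,\qquad f_2(x)=x_2,\qquad g(x)=x_1^2-x_2,$$

and let $x^*=0$. A feasible point with $f_2\le0$ has $x_1=x_2=0$, so $f_2=0$ and $f_1\ge0$ there. Thus $x^*$ is efficient.

Both $J^=$ and $Q^=(x^*)$ are empty, so the printed condition reads

$$\lambda_1(1,0,0)+\lambda_2(0,1,0)+\mu(0,-1,0)=0.$$

It forces $\lambda_1=0$.

Replacing $F^r$ by $S^r$ in the definition of $Q^=(x^*)$ does not help. The set $S^1$ is the $x_3$-axis, while $S^2$ contains $(-1,2,0)$, where $f_1$ and $g$ are negative. Only $f_2$ would enter the index set. The polar cone would then be the $x_2$-axis, and again $\lambda_1=0$.

In contrast, $E$ consists of the labels of $f_2$ and $g$. Its polar cone is $[D_E^=(0)]^*=\{v\mid v_3=0\}$, and (3.2) holds with $\lambda_1=\lambda_2=1/2$ and $\mu=0$.

The gap in [10] occurs when the single-objective rule is applied on $S^r$. The rule calls for the equality set $E^r$ of that subproblem, but $Q^{r=}(x^*)\cup J^=$ is used. Whenever these sets agree for all $r$, Theorem 3.2(a) is exactly the printed assertion.

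The converse in [10] assumes that $\sum\lambda_if_i$ is regular and pseudoconvex at $x^*$, and that $\sum\mu_jg_j$ is regular and strictly pseudoconvex there. Its proof also invokes [10, Lemma 2.7], in which every function is regular. Regularity of the two sums is not enough.

EXAMPLE 4.2: On $X=R$, let

$$\phi_\pm(x)=x\pm\int_0^x\frac{\cos(1/t)}{1+t^2}\,dt.$$

The identity $\cos(1/t)=2t\sin(1/t)-\big(t^2\sin(1/t)\big)'$ shows that the integral is $O(x^2)$. So $\phi_\pm$ are Lipschitz and have a positive derivative at every point, including $0$.

For $y<x$, the quotient $\big(\phi_\pm(x)-\phi_\pm(x+t(y-x))\big)/t$ therefore extends to a positive continuous function of $t\in[0,1]$. This gives (2.1). Each derivative $\phi_\pm'$ tends to $0$ along a suitable sequence tending to $0$, so $0\in\partial\phi_\pm(0)$.

Take $f_1=g_1=\phi_+$, $f_2=g_2=\phi_-$ and $x^*=0$, with all four multipliers equal to $1/2$. Then $S=(-\infty,0]$, $J^<(0)=J$, and (3.2) holds for every $I$. Both weighted sums equal $x$, which is smooth and strictly pseudoconvex on $R$. Yet $0$ is not efficient, since both objectives are smaller at $-1$.

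The original index set can be kept by allowing zero weights or by assuming proper efficiency.

**THEOREM 4.3.** *Let all $f_i,g_j$ be locally Lipschitz and pseudoconvex on $X$, and let $x^*\in S\cap\operatorname{int}X$. Take $I=J^=$ or $I=Q^=(x^*)\cup J^=$.*

(a) *If $x^*$ is weakly efficient, then (3.2) holds for some multipliers with all $\lambda_i\ge0$.*

(b) *If $x^*$ is properly efficient, then (3.2) holds for some multipliers with all $\lambda_i>0$.*

PROOF: It suffices to treat $I=J^=$. Put $H=\max_{i\in Q}h_i$. In both cases $H\ge0=H(x^*)$ on $S$. The maximum rule [2, Proposition 2.3.12] gives

$$\partial H(x^*)\subseteq\operatorname{conv}\bigcup_{i\in Q}\partial f_i(x^*).$$

Theorem 3.1 with $F=S$ and $\varphi=H$ now proves (a).

For (b), proper efficiency gives $h_i+BH\ge0$ on $S$ for every $i\in Q$. Thus $x^*$ minimises $\varphi=\sum_{i\in Q}h_i+qBH$ on $S$. This is an augmented maximum of the kind used in [9]. The sum rule [2, Proposition 2.3.3] gives

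$$\partial\varphi(x^*)\subseteq\sum_{i\in Q}\partial f_i(x^*)+qB\,\partial H(x^*).$$

Theorem 3.1 therefore yields objective coefficients of at least $1$, which we normalise. ∎

## 5. CONCLUSION

For locally Lipschitz pseudoconvex programs, inequality (3.1) and separation give positive objective multipliers at every efficient point interior to $X$, provided the equality indices are computed on the subproblem sets $S^r$. For regular data the resulting condition characterises efficiency. The original necessary condition of [10] can fail at an efficient point, but it holds at every properly efficient one. The duality and saddle point theorems of [10] have not been examined here.

## REFERENCES

[1] A. Ben-Israel, A. Ben-Tal and S. Zlobec, *Optimality in nonlinear programming: A feasible directions approach* (John Wiley and Sons, New York, 1981).

[2] F.H. Clarke, *Optimization and nonsmooth analysis* (John Wiley and Sons, New York, 1983).

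[3] R.R. Egudo, T. Weir and B. Mond, 'Duality without constraint qualification for multiobjective programming', *J. Austral. Math. Soc. Ser. B* **33** (1992), 531–544.

[4] A.M. Geoffrion, 'Proper efficiency and the theory of vector maximization', *J. Math. Anal. Appl.* **22** (1968), 618–630.

[5] S. Karamardian, 'Strictly quasi-convex (concave) functions and duality in mathematical programming', *J. Math. Anal. Appl.* **20** (1967), 344–358.

[6] S. Nobakhtian, 'Duality without constraint qualification in nonsmooth optimization', *Int. J. Math. Math. Sci.* (2006), Article ID 30459.

[7] J.M. Ortega and W.C. Rheinboldt, *Iterative solution of nonlinear equations in several variables* (Academic Press, New York, 1970).

[8] S.M. Robinson, 'An application of error bounds for convex programming in a linear space', *SIAM J. Control* **13** (1975), 271–273.

[9] R.E. Steuer and E.-U. Choo, 'An interactive weighted Tchebycheff procedure for multiple objective programming', *Math. Programming* **26** (1983), 326–344.

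[10] H. Zhou and W. Sun, 'Duality and Lagrange multipliers for nonsmooth multiobjective programming', *Bull. Austral. Math. Soc.* **74** (2006), 369–383.

[11] H. Zhou, D. Zhang and S. Wang, 'Mixed duality and Lagrangian multipliers without a constraint qualification for nonsmooth programming', *Int. J. Pure Appl. Math.* **17** (2004), 527–540.

[12] S. Zlobec, 'Two characterizations of Pareto minima in convex multicriteria optimization', *Apl. Mat.* **29** (1984), 342–349.
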